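\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vproc}{\mathcal V_{\mathrm{proc}}}
\newcommand{\Ccal}{C_{\mathrm{cal}}}

\title{Why Three Resources Add in Conformal Prediction\\
A Short Proof of the Post-Conformal Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
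Conformal prediction controls coverage on average, while coverage at a given input depends on the data used for learning and calibration. For thresholds learned with synthetic labels, Chen and Li expanded the resulting error into contributions from trusted labels, a synthetic pool, and final calibration. We give a simpler proof of their theorem under the same assumptions. Because coverage lies in $[0,1]$, its local linearization bound holds globally. The fitted coverage curve is therefore close in mean square to a sum of three independent terms, and both expansions follow from the triangle inequality. The proof needs no localizing event, uniform integrability, or expansion of the estimator's second-moment matrix. It also gives an explicit finite-sample remainder.
\end{abstract}

\section{Introduction}
A prediction set should be reliable at the inputs where it is used. Conformal prediction guarantees coverage after averaging over inputs~\cite{vovk2005}, which leaves room for large local errors. Rectified conformal prediction~\cite{plassier2025} reduces them by learning an input-dependent score threshold and then shifting it by a constant computed on held-out data.

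Both stages consume trusted labels. Chen and Li~\cite{chenli2026} supplement the learning stage with synthetic labels and quantify the effect on conditional coverage. Their main result, Theorem~3.7, expands the mean squared error and the variance of the fitted coverage curve. The trusted learning sample, the synthetic pool, and the calibration sample each contribute one term.

Their proof is local. It uses an expansion of the curve on an event of high probability and treats the complement by boundedness and uniform integrability. It then squares the expansion and inserts a separate asymptotic formula for the second-moment matrix of the estimator. We ask how much of this is needed.

We find that one inequality can replace these steps. Far from the target, the linearization error of a bounded curve grows at most linearly, so a quadratic bound holds there automatically. We may thus compare the curve with a linear statistic on every realization of the data. The mean square of that statistic is known exactly, and comparing norms before squaring leaves no remainder cross terms to estimate.

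\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item We prove both expansions of \cite[Theorem~3.7]{chenli2026}, uniformly in the synthetic power and without assuming a correctly specified model. The whole proof is Appendix~\ref{app:main}, and it invokes no result of \cite{chenli2026}.
\item The same proof gives two-sided finite-sample bounds for arbitrary ratios of the three sample sizes.
\item As a supplement, we derive the linearization of the calibrated curve by monotonicity. We also show that the theorem survives without its fourth-moment condition and with a first-order remainder.
\end{itemize}

\subsection{Related Works}
\paragraph{Conditional coverage and calibration error.}
The theorem, its constants, and the choice to measure calibration error on the probability scale are due to Chen and Li~\cite{chenli2026}. Theirs is the only earlier proof we know. The Beta law of realized coverage is classical~\cite{vovk2012}; see \cite{ramos2026} for a recent account. Min, Peng, and Zou~\cite{min2026} give finite-sample upper bounds on conditional miscoverage, and Das et al.~\cite{das2026} expand the mean and variance of interval length. Our subject is the exact leading constant of the squared coverage error.

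\paragraph{Prediction-powered inference.}
The corrected learning objective and its quadratic dependence on a power parameter come from prediction-powered inference~\cite{ppi,ppipp}. We use the same variance calculation, applied directly to coverage curves.

\paragraph{Moments of nonlinear statistics.}
The theorem is a delta method for moments. Proofs that split the sample space go back to Cram\'er~\cite[\S27.7]{cramer1946}; see also \cite{oehlert1992}. Our tools are standard too. Extending a Taylor bound by boundedness is folklore, and mean-square comparison with a sum of independent terms is familiar from Hoeffding~\cite{hoeffding1948} and H\'ajek~\cite{hajek1968}. Our integration by parts is the Stein identity of the Beta law~\cite{dobler2015}, whose central moments are studied in \cite{skorski}. Bracketing a quantile by monotonicity is in the spirit of Ghosh~\cite{ghosh1971}. Our contribution is to combine these devices into a direct proof.

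\section{Preliminaries and Problem Setting}\label{sec:setting}
\paragraph{Coverage curves.}
We keep the notation of \cite{chenli2026}. Let $X$ be a covariate, $S$ its nonconformity score, $F_x$ the CDF of $S$ given $X=x$, and $\tau\in(0,1)$ the target level. A threshold $q_\theta$, with $\theta\in\R^p$, and a shift $\gamma\in\R$ have coverage curve
\[
\pi_{\theta,\gamma}(x)=F_x\{q_\theta(x)+\gamma\}\in[0,1].
\]
We write $\|\cdot\|_2$ for the norm of $L_2(P_X)$ and $|\cdot|$ for the Euclidean norm.

\paragraph{Learning and calibration.}
The data $\D$ consist of three i.i.d.\ samples. The paired sample has $n$ copies of $(X,S,S^\dagger)$, where $S^\dagger$ is a synthetic score. The pool has $N$ copies of $(X,S^\dagger)$, and the calibration sample has $m$ copies of $(X,S)$. For each power $\lambda$ in a fixed compact set $\Lambda\subset\R$, a learner computes $\widehat\theta_\lambda$ from the \emph{learning data}, meaning the first two samples and any independent auxiliary randomness.

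Put $k=\lceil(m+1)\tau\rceil$ and take $m\ge\tau/(1-\tau)$, so that $1\le k\le m$. Let $\widehat\gamma_\lambda$ be the $k$th smallest calibration residual $S-q_{\widehat\theta_\lambda}(X)$. The fitted curve, its realized level, and its variance over repetitions of the procedure are
\[
\pi_{\D,\lambda}=\pi_{\widehat\theta_\lambda,\widehat\gamma_\lambda},
\qquad
U_\lambda=\E_X\pi_{\D,\lambda}(X),
\qquad
\Vproc(\lambda)=\E_X\Var_\D\{\pi_{\D,\lambda}(X)\}.
\]
Let $U_{(k)}\sim\operatorname{Beta}(k,m+1-k)$ be the $k$th smallest of $m$ independent uniform variables, and set $\sigma_{m,\tau}^2=\E(U_{(k)}-\tau)^2$.

\paragraph{The target and its linearization.}
Let $\theta_0$ be a stationary point of the trusted pinball risk, let $J$ be the Hessian of that risk at $\theta_0$, and let $d=\nabla_\theta q_\theta|_{\theta_0}$. The target curve is $\pi_0=\pi_{\theta_0,\gamma_0}$, with $\gamma_0$ chosen so that $\E_X\pi_0(X)=\tau$. Let $f_c(x)$ be the density of $F_x$ at $q_{\theta_0}(x)+\gamma_0$, and put
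\[
\bar f=\E f_c(X),\qquad w=f_c/\bar f,\qquad d_c=d-\E\{w(X)d(X)\}.
\]
Define linear maps into $L_2(P_X)$, for $h,y\in\R^p$ and $v\in\R$, by
\begin{equation}\label{eq:maps}
\A(h,v)=f_c\,d_c^\top h+wv,
\qquad
\B y=\A(J^{-1}y,0).
\end{equation}
Then $\|\B y\|_2^2=y^\top G_cy$, where $G_c=J^{-1}\E[f_c^2d_cd_c^\top]J^{-1}$. Let $M$ be the operator norm of $\A$. Each pair $(\theta,\gamma)$ has a displacement $z$ and a linearization error $\rho$:
\begin{equation}\label{eq:remainder}
z=\big(\theta-\theta_0,\ \E_X\pi_{\theta,\gamma}(X)-\tau\big),
\qquad
\rho=\|\pi_{\theta,\gamma}-\pi_0-\A z\|_2.
\end{equation}

\paragraph{Scores and constants.}
Put $\xi=\{\ind(S\le q_{\theta_0}(X))-\tau\}d(X)$, and define $\xi^\dagger$ likewise with $S^\dagger$ in place of $S$. With $P_n$ and $\widetilde P_N$ denoting averages over the paired sample and the pool, set
\begin{equation}\label{eq:Z}
Z_\lambda=(P_n-\E)(\xi-\lambda\xi^\dagger)+\lambda(\widetilde P_N-\E)\xi^\dagger.
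\end{equation}
The constants of the theorem are
\[
a=\tr\{G_c\Var(\xi)\},\quad
b=\tr\{G_c\Cov(\xi,\xi^\dagger)\},\quad
c=\tr\{G_c\Var(\xi^\dagger)\},\quad
\Ccal=\|w\|_2^2.
\]
As these definitions presuppose, $\bar f>0$ and the functions $d$, $f_c$, and $f_cd$ are square integrable. Finally, with $\kappa=\lim n/N$, let
\[
L_{n,N}(\lambda)=\frac{a-2b\lambda+c\lambda^2}{n}+\frac{c\lambda^2}{N},
\qquad
L(\lambda)=\frac{a-2b\lambda+(1+\kappa)c\lambda^2}{n},
\qquad
\eta=\frac1n+\frac1N+\frac1m.
\]

\section{Methodology and Theory}
\paragraph{Roadmap.}
We first make the linearization bound global, then record the law of the realized level, and then deduce the theorem. Assumption~\ref{ass:main} in Appendix~\ref{app:statements} writes out the hypotheses of Chen and Li. The two principal ones are a learning expansion $\widehat\theta_\lambda-\theta_0=-J^{-1}Z_\lambda+r_\lambda$ and a deployment bound $\rho\le C|z|^2$ for $|z|\le\delta$. Proofs appear in Appendix~\ref{app:proofs}.

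\subsection{How far can a coverage curve be from linear?}
The restriction $|z|\le\delta$ can be removed by enlarging the constant.

\begin{proposition}[Global linearization]\label{prop:global}
Under Assumption~\ref{ass:main}(iii), every pair $(\theta,\gamma)$ satisfies
\[
\rho\le K|z|^2,
\qquad
K=\max\{C,\ \delta^{-2}+M\delta^{-1}\}.
\]
\end{proposition}

The bound is deterministic, so it applies however badly the learner or the calibration performs. To average it we need moments of the two coordinates of $z$. The first is controlled by assumption, and the second has a known law.

\begin{proposition}[Realized level]\label{prop:level}
Under Assumption~\ref{ass:main}(iv), for each $\lambda$ the level $U_\lambda$ is independent of the learning data, has the law of $U_{(k)}$, and satisfies $\{\E(U_\lambda-\tau)^4\}^{1/2}\le2/m$.
\end{proposition}

\subsection{Why do the three resources add?}
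We compare $\pi_{\D,\lambda}-\pi_0$ with the random curve
\begin{equation}\label{eq:W}
W_\lambda=
-\underbrace{\B(P_n-\E)(\xi-\lambda\xi^\dagger)}_{\text{paired sample}}
-\underbrace{\lambda\B(\widetilde P_N-\E)\xi^\dagger}_{\text{pool}}
+\underbrace{w\,(U_\lambda-\tau)}_{\text{calibration}}.
\end{equation}
Its three terms are independent and the first two have mean zero, so their mean squares add exactly. The two propositions bound the root-mean-square error of the comparison by
\[
\Delta(\lambda)=K\{\E|\widehat\theta_\lambda-\theta_0|^4\}^{1/2}+\frac{2K}{m}+M\{\E|r_\lambda|^2\}^{1/2}.
\]

\begin{theorem}[Three-resource expansion with an explicit remainder]\label{thm:main}
Under Assumption~\ref{ass:main}(i)--(iv), for every $\lambda\in\Lambda$,
\begin{align}
\Big|\{\E_\D\|\pi_{\D,\lambda}-\pi_0\|_2^2\}^{1/2}-\{L_{n,N}(\lambda)+\Ccal\sigma_{m,\tau}^2\}^{1/2}\Big|&\le\Delta(\lambda),\label{eq:finite_mse}\\
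\Big|\Vproc(\lambda)^{1/2}-\{L_{n,N}(\lambda)+\Ccal\Var(U_{(k)})\}^{1/2}\Big|&\le\Delta(\lambda).\label{eq:finite_var}
\end{align}
If the rates in Assumption~\ref{ass:main}(v) also hold, then, uniformly over $\Lambda$,
\begin{align}
\E_\D\|\pi_{\D,\lambda}-\pi_0\|_2^2&=L(\lambda)+\Ccal\sigma_{m,\tau}^2+o(n^{-1}+N^{-1}+m^{-1}),\label{eq:mse}\\
\Vproc(\lambda)&=L(\lambda)+\Ccal\Var(U_{(k)})+o(n^{-1}+N^{-1}+m^{-1}).\label{eq:var}
\end{align}
\end{theorem}

Equations~\eqref{eq:mse} and~\eqref{eq:var} are Theorem~3.7 of \cite{chenli2026}. They follow by squaring the finite-sample bounds, which is the only point in the proof where a limit is taken.

\section{Discussion}
\paragraph{What the proof removes.}
We retain from \cite{chenli2026} the probability-scale coordinate and its Beta law. Their localizing event, its probability bound, and the uniform-integrability step are replaced by the one-line Proposition~\ref{prop:global}. Their Lemma~C.6, which expands the second-moment matrix of the estimator, is not needed, because we compute moments only for $W_\lambda$. For the same reason the cross term between learning and calibration is exactly zero, although $\widehat\theta_\lambda-\theta_0$ and $U_\lambda-\tau$ may both have nonzero means. The variance statement needs no new estimate, because centering cannot increase a mean square.

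\paragraph{What the assumptions contribute.}
The deployment bound is a hypothesis of the theorem. Chen and Li identify its linear term through their Corollary~3.5, which is stated at the true conditional quantile and proved by expanding and solving the calibration equation. Proposition~\ref{prop:bracket} derives the bound at a general target, without solving that equation or assuming that its solution is unique. Proposition~\ref{prop:weak} shows that the estimator's fourth moment and the quadratic order of the remainder are dispensable. Theorem~\ref{thm:main} depends on neither supplement.

\paragraph{Limitations.}
As in the original theorem, the dimension is fixed and the learning expansion is assumed. We do not verify it for any particular learner. The constant $K$ is large when the linearization holds only in a small neighborhood, so the finite-sample bounds may then be loose.

\section{Conclusion}
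The three-resource expansion is the mean square of a sum of three independent terms. Boundedness of coverage makes the comparison with this sum valid for every dataset, and the triangle inequality transfers its mean square and variance to the fitted curve.

\begin{thebibliography}{99}

\bibitem{ppi}
A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic.
Prediction-powered inference.
\emph{Science}, 382(6671):669--674, 2023.

\bibitem{ppipp}
A.~N. Angelopoulos, J.~C. Duchi, and T.~Zrnic.
PPI++: Efficient prediction-powered inference.
arXiv:2311.01453, 2023.

\bibitem{chenli2026}
Q.~Chen and B.~Li.
How synthetic labels improve conformal prediction: A perspective on conditional coverage.
arXiv:2609.33482, 2026.

\bibitem{cramer1946}
H.~Cram\'er.
\emph{Mathematical Methods of Statistics}.
Princeton University Press, 1946.

\bibitem{das2026}
S.~Das, B.~Yaghooti, T.~A. Kuffner, and S.~N. Lahiri.
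On optimal data splitting for split conformal prediction.
arXiv:2606.31600, 2026.

\bibitem{dobler2015}
C.~D\"obler.
Stein's method of exchangeable pairs for the Beta distribution and generalizations.
\emph{Electronic Journal of Probability}, 20(109):1--34, 2015.

\bibitem{ghosh1971}
J.~K. Ghosh.
A new proof of the Bahadur representation of quantiles and an application.
\emph{Annals of Mathematical Statistics}, 42(6):1957--1961, 1971.

\bibitem{hajek1968}
J.~H\'ajek.
Asymptotic normality of simple linear rank statistics under alternatives.
\emph{Annals of Mathematical Statistics}, 39(2):325--346, 1968.

\bibitem{hoeffding1948}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem{min2026}
Y.~Min, L.~Peng, and C.~Zou.
A unified theory of conditional coverage in weighted conformal prediction.
arXiv:2605.11602, 2026.

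\bibitem{oehlert1992}
G.~W. Oehlert.
A note on the delta method.
\emph{The American Statistician}, 46(1):27--29, 1992.

\bibitem{plassier2025}
V.~Plassier, A.~Fishkov, V.~Dheur, M.~Guizani, S.~Ben~Taieb, M.~Panov, and E.~Moulines.
Rectifying conformity scores for better conditional coverage.
In \emph{International Conference on Machine Learning}, PMLR 267:49459--49492, 2025.

\bibitem{ramos2026}
T.~R. Ramos, H.~Graziadei, and L.~M.~C. Cabezas.
Conformal prediction via transported Beta laws.
arXiv:2605.19024, 2026.

\bibitem{skorski}
M.~Skorski.
Bernstein-type bounds for Beta distribution.
arXiv:2101.02094, 2021.

\bibitem{vovk2012}
V.~Vovk.
Conditional validity of inductive conformal predictors.
In \emph{Asian Conference on Machine Learning}, PMLR 25:475--490, 2012.

\bibitem{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\end{thebibliography}

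\appendix

\section{Additional Theoretical Statements}\label{app:statements}
\subsection{Regularity conditions}
The following is Assumption~B.1 of \cite{chenli2026}, with its asymptotic requirements collected in (v). Condition (iii) is stated there in words, as a second-order $L_2(P_X)$ expansion in the learned threshold and the probability-scale calibration error. Its linear part, displayed in their proof, is $\A z$.

\begin{assumption}[Hypotheses of Chen and Li]\label{ass:main}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item \emph{Model.} The dimension $p$ is fixed, $\theta_0$ is an interior stationary point, $q_\theta$ is twice differentiable near $\theta_0$, and $J$ is positive definite.
\item \emph{Learning.} $\widehat\theta_\lambda-\theta_0=-J^{-1}Z_\lambda+r_\lambda$.
\item \emph{Deployment.} There are $C,\delta>0$ such that the quantities in \eqref{eq:remainder} satisfy $\rho\le C|z|^2$ whenever $|z|\le\delta$.
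\item \emph{Sampling.} The paired, pool, and calibration samples are independent. Given the learning data, the calibration residuals have a continuous CDF.
\item \emph{Rates.} As the sample sizes grow, $n/N\to\kappa\in[0,\infty)$, $n/m$ has a positive finite limit, and
\begin{align}
\E\sup_{\lambda\in\Lambda}|r_\lambda|^2&=o(n^{-1}+N^{-1}),\label{eq:rate2}\\
\E\sup_{\lambda\in\Lambda}|\widehat\theta_\lambda-\theta_0|^4&=O\{(n^{-1}+N^{-1})^2\}.\label{eq:rate4}
\end{align}
\end{enumerate}
\end{assumption}

\subsection{Verifying and weakening the conditions}
The first supplement reduces (iii) to smoothness of the curve before calibration.

\begin{proposition}[Deployment bound by bracketing]\label{prop:bracket}
Suppose that, as $(h,g)\to0$,
\begin{equation}\label{eq:uncalibrated}
\|\pi_{\theta_0+h,\gamma_0+g}-\pi_0-f_c\,(d^\top h+g)\|_2=O(|h|^2+g^2).
\end{equation}
Then Assumption~\ref{ass:main}(iii) holds. If the left side is only $o(|h|+|g|)$, then $\rho=o(|z|)$ as $z\to0$.
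\end{proposition}

By Taylor's formula, \eqref{eq:uncalibrated} holds when the conditional densities are bounded and Lipschitz uniformly in $x$, and the first two derivatives of $q_\theta$ have an envelope in $L_4(P_X)$ near $\theta_0$.

\begin{proposition}[First-order smoothness and second moments suffice]\label{prop:weak}
Assume (i), (ii), and (iv) of Assumption~\ref{ass:main}, the bound \eqref{eq:rate2}, and $\rho=o(|z|)$ as $z\to0$. Then \eqref{eq:mse} and \eqref{eq:var} hold with $L_{n,N}$ in place of $L$, uniformly over $\Lambda$, as $n,N,m\to\infty$ at arbitrary relative rates.
\end{proposition}

\section{Technical Results and Proofs}\label{app:proofs}
\subsection{The three-resource expansion}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
The case $|z|\le\delta$ is assumed. If $|z|>\delta$, then, since both curves take values in $[0,1]$, we have $\rho\le1+M|z|\le(\delta^{-2}+M\delta^{-1})|z|^2$.
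\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Condition on the learning data and let $H$ be the residual CDF. By continuity, $U=U_\lambda=H(\widehat\gamma_\lambda)$ is the $k$th smallest of $m$ independent uniform variables. This law does not depend on the learning data, which gives independence.

Put $\mu=k/(m+1)$. The density $\varphi(u)\propto u^{k-1}(1-u)^{m-k}$ satisfies $\{u(1-u)\varphi(u)\}'=-(m+1)(u-\mu)\varphi(u)$. Integrating by parts against $(u-\mu)^3$ gives
\[
(m+1)\E(U-\mu)^4=3\E[U(1-U)(U-\mu)^2]\le\tfrac34\{\E(U-\mu)^4\}^{1/2}.
\]
Since $(U-\tau)^2\le2(U-\mu)^2+2(m+1)^{-2}$, it follows that
\[
\{\E(U-\tau)^4\}^{1/2}\le\frac{3}{2(m+1)}+\frac{2}{(m+1)^2}\le\frac2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give random curves the norm $\|V\|_*=(\E_\D\|V\|_2^2)^{1/2}$. Write $Y=\pi_{\D,\lambda}-\pi_0$ and $W=W_\lambda$. The fitted displacement is $z=(\widehat\theta_\lambda-\theta_0,U_\lambda-\tau)$, and (ii) gives $\A z=W+\A(r_\lambda,0)$. By Proposition~\ref{prop:global}, on every realization,
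\[
\|Y-W\|_2\le K|\widehat\theta_\lambda-\theta_0|^2+K(U_\lambda-\tau)^2+M|r_\lambda|.
\]
Centering does not increase $\|\cdot\|_*$, so Minkowski's inequality and Proposition~\ref{prop:level} yield
\begin{equation}\label{eq:close}
\|(Y-\E_\D Y)-(W-\E_\D W)\|_*\le\|Y-W\|_*\le\Delta(\lambda).
\end{equation}
The three terms of \eqref{eq:W} are independent and the first two are centered. Hence
\[
\|W\|_*^2=\frac{\tr\{G_c\Var(\xi-\lambda\xi^\dagger)\}}{n}+\frac{\lambda^2\tr\{G_c\Var(\xi^\dagger)\}}{N}+\|w\|_2^2\,\sigma_{m,\tau}^2
=L_{n,N}(\lambda)+\Ccal\sigma_{m,\tau}^2,
\]
and $\|W-\E_\D W\|_*^2$ is the same expression with $\Var(U_{(k)})$ in place of $\sigma_{m,\tau}^2$. Since $\Vproc(\lambda)=\|Y-\E_\D Y\|_*^2$, the triangle inequality turns \eqref{eq:close} into \eqref{eq:finite_mse} and \eqref{eq:finite_var}.

Each of these bounds has the form $|s-t|\le\Delta(\lambda)$ with $t^2\le L_{n,N}(\lambda)+2\Ccal/m=O(\eta)$ uniformly on the compact set $\Lambda$. Under (v), $\sup_\Lambda\Delta=o(\sqrt\eta)$, so $|s^2-t^2|\le\Delta(2t+\Delta)=o(\eta)$ uniformly. Finally, $L_{n,N}(\lambda)-L(\lambda)=c\lambda^2(n/N-\kappa)/n=o(\eta)$ uniformly. This proves \eqref{eq:mse} and \eqref{eq:var}.
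\end{proof}

\subsection{The supplementary statements}

\begin{proof}[Proof of Proposition~\ref{prop:bracket}]
Fix $(\theta,\gamma)$ with small displacement $z=(h,v)$, and put $g=\{v-\E(f_cd)^\top h\}/\bar f=O(|z|)$. Then $f_c(d^\top h+g)=\A z$, and this function has mean $v$. Write $\pi^s=\pi_{\theta,\gamma_0+g+s}$. By hypothesis there is a function $e(t)\ge0$, of order $O(t^2)$ or $o(t)$ respectively, such that
\[
\|\pi^s-\pi_0-\A z-sf_c\|_2\le e(|z|)\qquad\text{whenever }|s|\le|z|.
\]
Choose $s=e(|z|)/\bar f$, which is at most $|z|$ for small $z$. Taking means in this bound at $\pm s$ gives
\[
\E_X\pi^{-s}\le\tau+v=\E_X\pi_{\theta,\gamma}\le\E_X\pi^{s}.
\]
Any two curves with the same $\theta$ are pointwise ordered, so an inequality between their means holds between the curves $P_X$-almost everywhere. Thus $\pi^{-s}\le\pi_{\theta,\gamma}\le\pi^s$ almost everywhere, and
\[
\rho\le\|\pi^{s}-\pi_0-\A z\|_2+\|\pi^{-s}-\pi_0-\A z\|_2\le2(1+\|w\|_2)\,e(|z|).\qedhere
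\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Evaluate $z$ and $\rho$ at the fitted pair. Since $\|Y-W\|_2\le\rho+M|r_\lambda|$, the proof of Theorem~\ref{thm:main} applies once we show that $\sup_\Lambda\E\rho^2=o(\eta)$.

Fix $\varepsilon>0$ and choose $\delta>0$ such that $\rho\le\varepsilon|z|$ for $|z|\le2\delta$. For $|z|>2\delta$ we have $\rho\le1+M|z|\le K_\varepsilon(|z|-\delta)$, where $K_\varepsilon=\delta^{-1}+2M$. Because $|y|-\delta\le|y|^2/\delta$, every $y\in\R^{p+1}$ satisfies, in both cases,
\[
\rho\le\varepsilon|z|+K_\varepsilon\big(|y|^2/\delta+|z-y|\big).
\]
Take $y=(-J^{-1}Z_{\lambda,T},\,U_\lambda-\tau)$, where $Z_{\lambda,T}$ is \eqref{eq:Z} with $\xi$ and $\xi^\dagger$ multiplied by $\ind\{|d(X)|\le T\}$. A centered average of $n$ bounded i.i.d.\ variables has fourth moment $O(n^{-2})$, as one sees by expanding the fourth power. With Proposition~\ref{prop:level}, this gives $\E|y|^4=O(\eta^2)$ for fixed $T$, uniformly on $\Lambda$.

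Put $\omega_T=\E[|d(X)|^2\ind\{|d(X)|>T\}]$. The variance formula for sample means and \eqref{eq:rate2} give
\[
\E|z|^2\le C'\eta+o(\eta),
\qquad
\E|z-y|^2\le C'\omega_T\eta+o(\eta),
\]
uniformly on $\Lambda$, with $C'$ independent of $T$ and $\varepsilon$. Therefore
\[
\limsup\ \eta^{-1}\sup_\Lambda\E\rho^2\le3C'(\varepsilon^2+K_\varepsilon^2\omega_T).
\]
Let $T\to\infty$, so that $\omega_T\to0$, and then let $\varepsilon\to0$.
\end{proof}

\end{document}
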